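\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\rank}{rank}
\newcommand{\tp}{^{\top}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bnr}{\mathcal B_v(n,r)}

\begin{document}
\begin{frontmatter}
\title{The exact penalty threshold for binary orthogonal optimization\\ is nearly linear in the code length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper studies optimization over $n\times r$ sign matrices with orthogonal, and possibly balanced, columns. In semantic hashing, $n$ is the number of samples and $r$ is the code length. Xiao, Qian and Pan proved that the $\ell_1$-distance from a box is a global exact penalty for this problem on a restricted Stiefel manifold. Their threshold is $\kappa L_f$, where $L_f$ is the Lipschitz modulus of the objective and $\kappa\ge2\sqrt{nr}+1$ is an unspecified constant obtained by compactness. We prove that $\kappa=O(r\log(2r))$ suffices for every $n$ for which the problem is feasible. The threshold is therefore independent of the number of samples. We also prove that $\kappa=\Omega(r/\log^{3/2}r)$ is necessary when $r$ is large and $n$ exceeds a fixed power of $r$. In this range the best constant is thus $r^{1+o(1)}$.
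\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\mathcal M(n,r):=\{B\in\{-1,1\}^{n\times r}\mid B\tp B=nI_r\}$, and let $e$ be the vector of ones. Given $v\in\R^n$, consider the binary orthogonal optimization problem
\begin{equation}\label{eq:bin}
 \min_{B\in\mathcal F_v}\ \widetilde f(B),\qquad \mathcal F_v:=\{B\in\mathcal M(n,r)\mid B\tp v=0\}.
\end{equation}
In hashing, the rows of $B$ are the codes of $n$ samples, and $n$ is usually far larger than $r$. The choice $v=0$ asks for orthogonal bits, and $v=e$ asks in addition that each bit be balanced. All nineteen models in \cite[Table 1]{XQP} use one of these choices. We assume $v\in\{0,e\}$ throughout, except in Remark \ref{rem:v}, which shows that a restriction on $v$ is needed.

Put $\bnr:=\{X\in\R^{n\times r}\mid X\tp X=I_r,\ X\tp v=0\}$ and $f(X):=\widetilde f(\sqrt nX)$. A unit vector whose entries have modulus at most $n^{-1/2}$ has all entries equal to $\pm n^{-1/2}$. Hence, as observed in \cite{XQP}, problem \eqref{eq:bin} is a rescaling of
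\begin{equation}\label{eq:ori}
 \min_{X\in\Gamma}\ f(X),\qquad \Gamma:=\{X\in\bnr\mid h(X)=0\}=n^{-1/2}\mathcal F_v,
\end{equation}
where $h(X):=\sum_{i,j}(|X_{ij}|-n^{-1/2})_+$. The associated penalty problem is
\begin{equation}\label{eq:pen}
 \min_{X\in\bnr}\ f(X)+\rho h(X).
\end{equation}
When $\Gamma\ne\emptyset$, let $\kappa_v(n,r)$ be the least $\kappa\ge0$ such that
\begin{equation}\label{eq:eb}
 \dist(X,\Gamma)\le\kappa\,h(X)\qquad\forall X\in\bnr,
\end{equation}
with distance measured in the Frobenius norm. The main theorem of Xiao, Qian and Pan \cite[Theorem 1]{XQP} gives the exactness of \eqref{eq:pen} beyond a threshold $\kappa L_f$, where $\kappa$ satisfies \eqref{eq:eb}. Their $\kappa$ is the maximum of $2\sqrt{nr}+1$ and a number produced by compactness, for which no estimate is given. This leaves open how large $\rho$ has to be, and whether it must grow with the data set.

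\subsection{Our Contributions}

Firstly, we prove in Theorem \ref{thm:upper} that, whenever \eqref{eq:bin} is feasible,
\[
 \kappa_v(n,r)\le\min\{4\sqrt{nr},\ Cr\log(2r)\}
\]
for an absolute constant $C$. The first estimate is elementary. The second removes the dependence on $n$. It rests on a construction of sign matrices with a prescribed Gram matrix and only $O(r\log^2(2r))$ rows.

Secondly, we prove in Theorem \ref{thm:lower} that, for all large $r$ and all multiples $n\ge r^{60}$ of four,
\[
 \kappa_v(n,r)\ge c\,r/\log^{3/2}r
\]
for an absolute constant $c>0$. By Lemma \ref{lem:thr}, $\kappa_v(n,r)$ is precisely the worst-case threshold for $1$-Lipschitz objectives. Our threshold is therefore optimal up to a factor $O(\log^{5/2}r)$ in this range. The obstruction is global, since \eqref{eq:eb} holds with the constant $4$ near $\Gamma$ (Lemma \ref{lem:round}).

\subsection{Related Work}

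The closest work is \cite{XQP}, to which the model \eqref{eq:pen} and its exactness are due. We know of no earlier explicit bound for $\kappa_v(n,r)$. Error bounds and exact penalties for nonnegative or sign-constrained orthogonal matrices appear in \cite{JMWC,QPX,CHZ}, and exact penalties for binary problems without orthogonality appear in \cite{YG,LZ}. Those feasible sets differ from ours.

Matrices in $\mathcal F_e$ describe pairwise independent distributions. O'Donnell and Zhao \cite{OZ} bound the distance from an almost pairwise uniform distribution to an exact one. They allow arbitrary real probabilities, whereas here all probabilities must be multiples of $1/n$. This integrality has been treated by Fourier analysis, for partial Hadamard matrices in \cite{DL,Davis} and for general regular structures in \cite{KLP}. The counting results in \cite{Davis} reach the regime where $n$ is cubic in $r$. We need existence only, but for a prescribed Gram matrix and a nearly linear number of rows.

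Several ideas in our proofs are borrowed. Prescribing sign correlations by taking an entrywise sine is Krivine's device \cite{Krivine}. Flattening a vector by random signs and a Walsh transform is due to Ailon and Chazelle \cite{AC}. Austrin and H{\aa}stad \cite{AH} showed that small random sets support pairwise independent distributions, and we prove a variant of this fact. The lower bound also uses the counting method of Golovnev, Regev and Weinstein \cite{GRW} and a variant of Odlyzko's theorem \cite{Odl} on spans of random sign vectors.

\subsection{Organization}

Section \ref{sec:pre} fixes notation and lists the known results we use. Section \ref{sec:up} establishes the threshold, and Section \ref{sec:low} shows that it is nearly optimal. Section \ref{sec:con} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ for the entrywise norms. The coordinate vectors are $e_j$, and $\sgn(0):=1$. The letters $c,C$ denote positive absolute constants that may change from line to line. A matrix is \emph{even} if its entries are even integers, and \emph{hollow} if it is symmetric with zero diagonal. We obtain $\off(Q)$ from $Q$ by setting its diagonal to zero. If $Q$ is positive semidefinite, then $\|\off(Q)\|\le\|Q\|$.

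We often work with $Y=\sqrt nX$ and $H(Y):=\sum_{i,j}(|Y_{ij}|-1)_+$. Then \eqref{eq:eb} reads $\dist(Y,\mathcal F_v)\le\kappa H(Y)$.

\subsection{The Error Bound Constant as a Threshold}

Let $f^*$ be the optimal value of \eqref{eq:ori}. Part (i) of the next lemma is the standard argument, also used in \cite{XQP}.

\begin{lemma}\label{lem:thr}
Suppose that $\Gamma\ne\emptyset$, and write $\kappa=\kappa_v(n,r)$.
\begin{itemize}
\item[(i)] If $f$ is $L_f$-Lipschitz on $\bnr$, then $f-f^*+\kappa L_fh\ge0$ on $\bnr$. For every $\rho>\kappa L_f$, problems \eqref{eq:ori} and \eqref{eq:pen} have the same global minimizers.
\item[(ii)] If $0<\rho<\kappa$, there is a smooth convex $1$-Lipschitz $f$ for which no global minimizer of \eqref{eq:pen} lies in $\Gamma$.
\end{itemize}
\end{lemma}

\subsection{Tools from Probability and Linear Algebra}

\begin{itemize}
\item[(F1)] If $V\in\R^{m\times s}$ has independent centered entries of modulus at most $2$, then $\E\|V\|^2\le C(m+s)$; see \cite[Theorem 4.4.5]{HDP}.
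\item[(F2)] Let $x_1,\dots,x_m\in\R^s$ be i.i.d.\ with $\E\exp\langle u,x_1\rangle\le\exp(2\|u\|^2)$ for all $u$. With positive probability, $\|\sum_i(x_ix_i\tp-\E x_ix_i\tp)\|\le C(\sqrt{ms}+s)$; see \cite[Remark 5.40]{Ver}.
\item[(F3)] Let $S\in\{-1,1\}^{n\times q}$ satisfy $\|S\tp S-nI\|\le n/100$, and let $Cq\log(2q)\le m\le n$. Then some $m$ rows of $S$ form a matrix $S_0$ with $\|S_0\tp S_0-mI\|\le0.03m$. This follows from the matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{Tropp}, with $\delta=0.01$.
\item[(F4)] Let a $k\times k$ matrix over $\mathbb F_3$ have no zero on its diagonal and have rank at most $\eta k$. Then it has a principal submatrix, of order $k'\ge1$ and with $w$ nonzero entries, such that $k'\le4\eta w$ and such that it has a row basis and a column basis with at most $2\eta w$ nonzero entries each. These bases and their indices determine the submatrix; see \cite[Lemmas 2--4]{GRW}.
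\item[(F5)] A vector of independent signs, each taking either value with probability at most $3/4$, lies in a given affine subspace of codimension $k$ with probability at most $(3/4)^k$. Indeed, on that subspace some $k$ coordinates are determined by the others; compare \cite{Odl}.
\end{itemize}

\section{The Global Exactness of Problem \eqref{eq:pen}}\label{sec:up}

We first compare a point of the manifold with its sign matrix. To treat both choices of $v$ together, put $\widehat Y:=Y$ and $q:=r$ if $v=0$, and put $\widehat Y:=[e,Y]$ and $q:=r+1$ if $v=e$. Define $\widehat S$ from $S$ in the same way.

\begin{lemma}\label{lem:round}
Let $Y\in\sqrt n\,\bnr$, $S=\sgn(Y)$ and $H=H(Y)$. Then
\[
 \|Y-S\|_F^2\le2(H+H^2),\qquad \|\widehat S\tp\widehat S-nI_q\|\le8\sqrt q\,(H+H^2).
\]
If $\mathcal F_v\ne\emptyset$ and $H\le2/5$, then $S\in\mathcal F_v$ and $\|Y-S\|_F\le4H$.
\end{lemma}

For larger $H$ the matrix $S$ may be infeasible. We will then replace some of its rows by a sign matrix with a suitable Gram matrix. The next lemma produces such a matrix up to an error that does not depend on the number of rows.

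\begin{lemma}\label{lem:coarse}
There is an absolute constant $C_1$ with the following property. If $m\ge1$ and $F\in\R^{s\times s}$ is hollow with $\|F\|\le m/8$, then some $B\in\{-1,1\}^{m\times s}$ satisfies $\|F-\off(B\tp B)\|\le C_1s$.
\end{lemma}

To remove the remaining error we temporarily allow zero entries, in positions that do not depend on $F$. A \emph{template} is a $0/1$ matrix $\Omega$ in which every row occurs an even number of times. A \emph{signing} of $\Omega$ is a matrix $P$ with $|P_{ij}|=\Omega_{ij}$. For every signing, $P\tp P$ is even.

\begin{lemma}\label{lem:template}
For each $s=2^p$, $p\ge0$, there is a template $\Omega_s$ with $s$ columns and $T_s\le Cs(p+1)^2$ rows such that every even hollow $F\in\R^{s\times s}$ with $\|F\|\le C_1s$ equals $\off(P\tp P)$ for some signing $P$ of $\Omega_s$.
\end{lemma}

Since the zeros have fixed positions, the effect of filling them can be compensated in advance.

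\begin{proposition}\label{prop:gram}
Let $m\ge Cq\log^2(2q)$ be a multiple of four, and let $F\in(4\mathbb Z)^{q\times q}$ be hollow with $\|F\|\le m/16$. Then $B\tp B=mI+F$ for some $B\in\{-1,1\}^{m\times q}$.
\end{proposition}

\begin{corollary}\label{cor:disc}
Suppose that $\mathcal M(n,q)\ne\emptyset$. For each $S\in\{-1,1\}^{n\times q}$ there is $B\in\mathcal M(n,q)$, with the same first column as $S$, such that
\[
 \|B-S\|_F^2\le Cq\big(q\log^2(2q)+\|S\tp S-nI\|\big).
\]
\end{corollary}

Together with Lemma \ref{lem:round}, this gives the first main result.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for $v\in\{0,e\}$ and all $n,r$ with $\Gamma\ne\emptyset$,
\[
 \kappa_v(n,r)\le\overline\kappa:=\min\{4\sqrt{nr},\ Cr\log(2r)\}.
\]
Consequently, if $f$ is $L_f$-Lipschitz on $\bnr$ and $\rho>\overline\kappa L_f$, then \eqref{eq:ori} and \eqref{eq:pen} have the same global minimizers.
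\end{theorem}

The algorithm in \cite{XQP} replaces $h$ by its Moreau envelope ${\rm env}_{\gamma h}(X):=\min_Z\{h(Z)+\|Z-X\|_F^2/(2\gamma)\}$ and rounds the output. For small $\gamma$, Theorem \ref{thm:upper} gives a guarantee for this model without the growth condition on $f$ assumed in \cite[Theorem 2]{XQP}.

\begin{corollary}\label{cor:env}
In the setting of Theorem \ref{thm:upper}, let $\rho>2\overline\kappa L_f$ and $0<\gamma\le2/(5n^{3/2}r)$. If $X$ minimizes $f+\rho\,{\rm env}_{\gamma h}$ over $\bnr$, then $\overline X:=n^{-1/2}\sgn(X)$ lies in $\Gamma$ and $f(\overline X)\le f^*+4L_f\gamma nr$.
\end{corollary}

\begin{remark}\label{rem:v}
No bound in terms of $n$ and $r$ holds for all $v$. Take $n=4$, $r=1$ and $v=(1,1,1+\epsilon,1+\epsilon)\tp$ with $\epsilon>0$. The feasible sign vectors are those with $b_1+b_2=b_3+b_4=0$. Normalize $(1+\epsilon,1+\epsilon,-1,-1)\tp$ to obtain a point of $\mathcal B_v(4,1)$. As $\epsilon\to0$, its penalty tends to zero while its distance from $\Gamma$ stays bounded away from zero.
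\end{remark}

\section{The Near Optimality of the Threshold}\label{sec:low}

We construct a sign matrix that is orthogonal except for its last column. Its rows satisfy approximate congruences which prevent a cheap correction of that column. The rows are also random enough that the congruences cannot all be destroyed cheaply. Throughout this section and its proofs, $r$ is sufficiently large and $o(1)$ refers to $r\to\infty$. Put
\[
 L:=\lceil2\log_2r\rceil,\qquad G:=\lfloor(r-1)/(5L)\rfloor,\qquad t:=r^{25}.
\]
Split the first $5LG$ coordinates of $\R^r$ into $G$ \emph{blocks}, each made of five \emph{words} of length $L$. The other coordinates form the \emph{tail}. It contains the last coordinate and has length at most $5L$.

The value of a word $(z_0,\dots,z_{L-1})$ is $\sum_k2^kz_k$. This maps the sign words bijectively onto the odd residues modulo $2^{L+1}$. Let the linear form $\sigma$ on a block be the sum of its five values, and define
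\[
 \mathcal Z_0:=\{z\in\{-1,1\}^{5L}\mid\sigma(z)\equiv\pm1\text{ or }\pm3\ ({\rm mod}\ 2^{L+1})\},\qquad
 \mathcal Z:=\mathcal Z_0^G\times\{-1,1\}^{r-5LG}.
\]
Note that $\mathcal Z_0=-\mathcal Z_0$. In the first word of each block, mark the coordinate of weight $2^{L-2}$. Let $\omega\in\{0,1\}^r$ be the indicator of the marked coordinates.

Let $\mathbb P_0$ be the uniform law on $\mathcal Z$. Any four words of a block have exactly four completions in $\mathcal Z_0$. Hence, under $\mathbb P_0$, the coordinates that remain after deleting one word from each block are independent uniform signs. Let $\mathbb P_1$ have density $\prod_j(1+\omega_ja_j/2)$ with respect to $\mathbb P_0$. If no deleted word is a first word, the remaining coordinates are also independent under $\mathbb P_1$, with means $\omega_j/2$.

Draw $a_1,\dots,a_t$ from $\mathbb P_0$ and $a_{t+1},\dots,a_{2t}$ from $\mathbb P_1$, all independently. These vectors will be the rows of our matrix, with the multiplicities given by the next proposition.

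\begin{proposition}\label{prop:exist}
With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(i)] The vector $\omega/2$ is a convex combination of $a_{t+1},\dots,a_{2t}$.
\item[(ii)] For every multiple $n\ge r^{59}$ of four, there are positive integers $m_1,\dots,m_{2t}$ with
\begin{equation}\label{eq:target}
 \sum_{\tau=1}^{2t}m_\tau a_\tau a_\tau\tp=nI_r+4(\omega e_r\tp+e_r\omega\tp).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proposition}\label{prop:rigid}
Let $N:=\lfloor c_2r^2/\log^3r\rfloor$, where $c_2>0$ is a small absolute constant. With probability $1-o(1)$ the following holds. Let $S$ be any matrix whose rows belong to $\{a_1\tp,\dots,a_{2t}\tp\}$, and let $B$ be a sign matrix that differs from $S$ in at most $N$ entries. If the first $5LG$ columns of $B$ and of $S$ have the same Gram matrix, then there is a block on which every row of $B$ lies in $\mathcal Z_0$.
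\end{proposition}

These two propositions yield the second main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,r_0>0$ such that, for $v\in\{0,e\}$, $r\ge r_0$ and every multiple $n\ge r^{60}$ of four, we have $\Gamma\ne\emptyset$ and
\[
 \kappa_v(n,r)\ge c\,r/\log^{3/2}r.
\]
Hence, for each $0<\rho<c\,r/\log^{3/2}r$, there is a smooth convex $1$-Lipschitz $f$ for which every global minimizer of \eqref{eq:pen} is infeasible for \eqref{eq:ori}.
\end{theorem}

The condition $4\mid n$ excludes no feasible case, because three mutually orthogonal sign vectors exist only when $4\mid n$.

\section{Conclusions}\label{sec:con}

For binary orthogonal optimization, with or without the balance constraint, the penalty \eqref{eq:pen} is globally exact once $\rho>Cr\log(2r)L_f$, whatever the number of samples. The exponent of $r$ cannot be lowered. A factor $\log^{5/2}r$ remains between our two bounds, and we have not determined the order of $\kappa_v(n,r)$ for $n<r^{60}$. We have made no attempt to optimize the exponent $60$ or the constant $C$.

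\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:thr}}
\begin{proof}
Comparing $X$ with a nearest point of $\Gamma$ gives $f(X)\ge f^*-L_f\dist(X,\Gamma)\ge f^*-\kappa L_fh(X)$. If $\rho>\kappa L_f$, the objective of \eqref{eq:pen} therefore exceeds $f^*$ outside $\Gamma$, and it equals $f$ on $\Gamma$. This proves (i).

For (ii), choose $X_0\in\bnr$ and $\epsilon>0$ with $\epsilon+\rho h(X_0)<\dist(X_0,\Gamma)$. The function $f(X)=(\|X-X_0\|_F^2+\epsilon^2)^{1/2}$ satisfies $f(X_0)+\rho h(X_0)<\min_\Gamma f$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:round}}
\begin{proof}
Write $|Y_{ij}|-1=d^+_{ij}-d^-_{ij}$ in terms of positive and negative parts, so that $d^-_{ij}\le1$ and $\sum d^+_{ij}=H$. Since $\|Y\|_F^2=nr$,
\[
 \sum d^-_{ij}\le\sum d^-_{ij}(2-d^-_{ij})=\sum d^+_{ij}(2+d^+_{ij})\le2H+H^2.
\]
Thus $D:=\widehat Y-\widehat S$ satisfies $\delta:=\|D\|_1\le3H+H^2$ and $\|D\|_F^2\le2H+2H^2$. From $\widehat Y\tp\widehat Y=nI$ we get
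\begin{equation}\label{eq:defect}
 nI-\widehat S\tp\widehat S=\widehat S\tp D+D\tp\widehat S+D\tp D.
\end{equation}
The rows of $\widehat S$ have norm $\sqrt q$, so $\|\widehat S\tp D\|\le\sqrt q\,\delta$. The spectral bound follows.

Now let $H\le2/5$. Then $\|D\|_F\le\delta\le4H$ and $\delta\le1.36$. If $q=1$, every sign vector is feasible. If $q\ge2$, feasibility forces $n$ to be even, so the matrix \eqref{eq:defect} is even and hollow. Let $\delta_j$ be the $\ell_1$-norm of column $j$ of $D$. For $j\ne k$, the $(j,k)$ entry of \eqref{eq:defect} has modulus at most $\delta_j+\delta_k+\delta_j\delta_k\le\delta+\delta^2/4<2$. It is therefore zero, and $S\in\mathcal F_v$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coarse}}
\begin{proof}
We first show that if $\|F\|\le m/4$, then some $m\times s$ sign matrix $B$ satisfies
\begin{equation}\label{eq:onestep}
 \|F-\off(B\tp B)\|\le C_0(\sqrt{ms}+s)
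\end{equation}
with $C_0$ absolute. Let $\Sigma:=I+\sin(\pi F/(2m))$, where the sine is taken entrywise. The spectral norm is submultiplicative for the entrywise product, so $\|\Sigma-I\|\le\sinh(\pi/8)<1/2$. Let $x=\sgn(g)$ with $g\sim N(0,\Sigma)$. The identity $\E x_jx_k=\frac2\pi\arcsin\Sigma_{jk}$ gives $\E xx\tp=I+F/m$.

Write $g=g'/\sqrt2+Ag''$, where $g',g''$ are independent standard Gaussian vectors and $A=(\Sigma-I/2)^{1/2}$ has norm at most one. Given $g''$, the $x_j$ are independent with means ${\rm erf}((Ag'')_j)$. The function $\sum_ju_j\,{\rm erf}((Ag'')_j)$ of $g''$ is centered and has Lipschitz modulus at most $2\|u\|/\sqrt\pi$. Hoeffding's lemma and Gaussian concentration give
\[
 \E\exp\langle u,x\rangle\le\exp\big((\tfrac12+\tfrac2\pi)\|u\|^2\big).
\]
Applying (F2) to $m$ independent copies of $x$ proves \eqref{eq:onestep}.

Choose an absolute $K\ge2$ such that $C_0(\sqrt{ms}+s)\le\lfloor m/2\rfloor/8$ whenever $m>Ks$, and put $C_1:=C_0(\sqrt K+1)$. We prove the lemma by induction on $m$. For $m\le Ks$ it follows from \eqref{eq:onestep}. For $m>Ks$, apply \eqref{eq:onestep} with $\lceil m/2\rceil$ rows. The residual is hollow and has norm at most $\lfloor m/2\rfloor/8$, so the induction hypothesis supplies the other $\lfloor m/2\rfloor$ rows.
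\end{proof}

\subsection{Proof of Lemma \ref{lem:template}}
\begin{proof}
\emph{Step 1: rounding.} Let $k\ge2$ be even, and let $A\in\R^{s\times s}$ satisfy $\|A\|_{\max}\le k$. We claim that there are $s\times s$ sign matrices $B_1,\dots,B_k$ such that, with $R:=A-\sum_iB_i$,
\begin{equation}\label{eq:rr}
 \|R\|_{\max}<2,\qquad\|R\|\le C\sqrt s,\qquad\sum_i\|B_i\|^2\le C(ks+\|A\|^2).
\end{equation}
Treat the entries of $A$ independently. Round each without bias to an adjacent even integer, leaving even integers unchanged. Then choose uniformly a list of $k$ signs with that sum. The matrices $R$ and $B_i-A/k$ each satisfy the hypothesis of (F1). By Markov's inequality, \eqref{eq:rr} holds with positive probability.

\emph{Step 2: an off-diagonal block.} Let $s=2^p$ and $\ell=p+1$. Let $M\in\R^{s\times s}$ be even with $\|M\|\le2C_1s$. Define
\[
 W:=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad W_j:=I_{2^{p-j}}\otimes W^{\otimes j}\ \ (0\le j\le p),\qquad V_j:=I_{2^{p-j}}\otimes W\otimes I_{2^{j-1}}\ \ (1\le j\le p).
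\]
The $W_j$ are symmetric, $W_0=I$, $W_j^2=2^jI$ and $W_j=W_{j-1}V_j$.

Let $\Delta$ be a diagonal matrix of independent uniform signs. By Hoeffding's inequality, each entry of $W_p\Delta M$ exceeds $4C_1s\sqrt\ell$ in modulus with probability at most $2\exp(-2\ell)<s^{-2}$. We may thus fix $\Delta$ so that $A_p:=W_p\Delta M/s$ satisfies
\[
 \|A_p\|_{\max}\le4C_1\sqrt\ell,\qquad\|A_p\|\le2C_1\sqrt s.
\]
Put $k_p:=2\lceil2C_1\sqrt\ell\rceil$, and $k_j:=4$ for $j<p$. For $j=p,\dots,0$, apply Step 1 to $A_j$ and $k_j$, obtaining matrices $B_{j,i}$ and $R_j$. If $j\ge1$, continue with $A_{j-1}:=V_jR_j$. This is permitted because $\|A_{j-1}\|_{\max}<4$. Also $\|A_{j-1}\|\le C\sqrt s$, with $C$ independent of $j$, by \eqref{eq:rr}. Since $\Delta M=W_pA_p$ and $W_jR_j=W_{j-1}A_{j-1}$,
\[
 \Delta M=\sum_{j=0}^pW_j\sum_{i=1}^{k_j}B_{j,i}+R_0.
\]
Every $k_j$ is even, so $R_0$ is even. As $\|R_0\|_{\max}<2$, it vanishes.

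Let $P_0$ be obtained by stacking all the $s\times2s$ matrices $[W_j\Delta,\ B_{j,i}]$. It has $O(s\ell)$ rows and is a signing of a template that depends only on $s$. Moreover,
\[
 \off(P_0\tp P_0)=\begin{pmatrix}0&M\\M\tp&Q\end{pmatrix},\qquad Q:=\off\Big(\sum_{j,i}B_{j,i}\tp B_{j,i}\Big),
\]
where $Q$ is even and $\|Q\|\le Cs\ell$ by \eqref{eq:rr}.

\emph{Step 3: induction.} For $s=1$ take the empty template. Suppose that $\Omega_s$ has been constructed, and let
\[
 F=\begin{pmatrix}F_1&M\\M\tp&F_2\end{pmatrix}
\]
be even and hollow, of order $2s$, with $\|F\|\le2C_1s$. Take $P_0$ from Step 2. The remaining diagonal blocks $F_1$ and $F_2-Q$ have norm at most $m/8$, for an even $m=O(s\ell)$ that depends only on $s$. Apply Lemma \ref{lem:coarse} to each of them, obtaining $m\times s$ sign matrices $B'$ and $B''$. The two residuals are even and hollow, with norm at most $C_1s$. They are therefore realized by signings $P'$ and $P''$ of $\Omega_s$. Let $P$ be obtained by stacking
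\[
 P_0,\quad[B',0],\quad[0,B''],\quad[P',0],\quad[0,P''].
\]
Then $\off(P\tp P)=F$, and the support of $P$ is a template $\Omega_{2s}$ independent of $F$. Finally, $T_{2s}\le2T_s+Cs(p+1)$ gives the bound on $T_s$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gram}}
\begin{proof}
Pad $F$ with zeros to order $s=2^p$, where $q\le s<2q$. The extra columns of $B$ will be discarded. Write $T=T_s$. The entrywise complement of $\Omega_s$ is a template, and by (F1) it has a signing $U$ with $\|U\|^2\le C(T+s)$. Put
\[
 m_0:=m/2-T,\qquad F':=F/2-\off(U\tp U).
\]
Both $m_0$ and $F'$ are even. If the constant in the hypothesis is large enough, then $m_0\ge3m/8$ and $\|F'\|\le m/32+m/64\le m_0/8$.

Lemma \ref{lem:coarse} gives an $m_0\times s$ sign matrix $B_0$ such that $F'-\off(B_0\tp B_0)$ has norm at most $C_1s$. This residual is even, so it equals $\off(P\tp P)$ for a signing $P$ of $\Omega_s$. Stack $B_0$, $B_0$, $P+U$ and $P-U$. The result is a sign matrix $B$ with $m$ rows, and
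\[
 \off(B\tp B)=2\off(B_0\tp B_0+P\tp P+U\tp U)=F.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:disc}}
\begin{proof}
Put $\beta:=\|S\tp S-nI\|$. It suffices to reach $\mathcal M(n,q)$ by changing $O(q\log^2(2q)+\beta)$ rows. Indeed, each changed row contributes at most $4q$ to $\|B-S\|_F^2$, and it can be negated if necessary to restore its first entry.

The case $q=1$ is trivial. If $q=2$, then $n$ is even and it suffices to flip $\beta/2$ entries of the second column. Let $q\ge3$, so that $4\mid n$. Let $m$ be the least multiple of four with $m\ge Kq\log^2(2q)+100\beta$, where $K$ is a large absolute constant. If $n\le m$, take any element of $\mathcal M(n,q)$.

If $n>m$, remove the $m$ rows provided by (F3). The remaining matrix $S_1$ satisfies $\|S_1\tp S_1-(n-m)I\|\le0.04m$. Modify one of its rows so that every column has an even number of negative entries, and call the result $S_2$. Any two columns of $S_2$ disagree in an even number of places, and $4\mid n-m$. Hence $F:=(n-m)I-S_2\tp S_2$ is hollow with entries in $4\mathbb Z$. Also $\|F\|\le0.04m+q\le m/16$. Proposition \ref{prop:gram} gives $m$ sign rows with Gram matrix $mI+F$. Putting them in the vacated positions produces an element of $\mathcal M(n,q)$, and at most $m+1$ rows have changed.
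\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Let $Y\in\sqrt n\,\bnr$ and $H=H(Y)$. If $H\le2/5$, Lemma \ref{lem:round} gives $\dist(Y,\mathcal F_v)\le4H$. Suppose that $H>2/5$. For $B\in\mathcal F_v$ we have $-B\in\mathcal F_v$ and $\|Y-B\|_F^2+\|Y+B\|_F^2=4nr$. Thus
\[
 \dist(Y,\mathcal F_v)\le\sqrt{2nr}\le4\sqrt{nr}\,H.
\]
Next apply Corollary \ref{cor:disc} to $\widehat S$, where $S=\sgn(Y)$. When $v=e$, the resulting matrix has first column $e$, and deleting this column leaves an element of $\mathcal F_e$. In both cases Lemma \ref{lem:round} gives
\[
 \dist(Y,\mathcal F_v)\le C\big(q\log(2q)+q^{3/4}\sqrt{H+H^2}\big)\le Cr\log(2r)\,H,
\]
because $q\le2r$ and $H>2/5$. Exactness follows from Lemma \ref{lem:thr}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:env}}
\begin{proof}
The function $h$ is nonnegative and $\sqrt{nr}$-Lipschitz, so $\max\{0,h-\gamma nr/2\}\le{\rm env}_{\gamma h}\le h$. Comparing $X$ with a solution of \eqref{eq:ori} gives $f(X)\le f^*$ and
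\[
 f^*\ge f(X)+\rho h(X)-\rho\gamma nr/2\ge f^*+\tfrac\rho2\big(h(X)-\gamma nr\big).
\]
Hence $h(X)\le\gamma nr$ and $H(\sqrt nX)\le2/5$. By Lemma \ref{lem:round}, $\overline X\in\Gamma$ and $\|X-\overline X\|_F\le4\gamma nr$. The Lipschitz property of $f$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exist}}
\begin{proof}
\emph{Step 1: real weights.} Let $\phi_1,\dots,\phi_t$ be independent copies of a random vector $\phi$ with $\E\phi=0$, $\E\phi\phi\tp=I$ and $\|\phi\|\le r$. Put $\overline\phi:=t^{-1}\sum_\tau\phi_\tau$ and $\Sigma:=t^{-1}\sum_\tau\phi_\tau\phi_\tau\tp$. Then $\E\|\overline\phi\|^2\le r^2/t$ and $\E\|\Sigma-I\|_F^2\le r^4/t$. With probability $1-o(1)$ we thus have $\|\overline\phi\|\le1/(4r)$ and $\|\Sigma-I\|\le1/2$. The numbers $\mu_\tau:=1-\phi_\tau\tp\Sigma^{-1}\overline\phi$ then lie in $[1/2,3/2]$ and satisfy $\sum_\tau\mu_\tau\phi_\tau=0$.

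The coordinates of $z\sim\mathbb P_1$ are pairwise independent. Taking $\phi=\big((z_j-\omega_j/2)/\sqrt{1-\omega_j/4}\big)_j$ proves (i). The coordinates of $z\sim\mathbb P_0$ are $4$-wise independent uniform signs. Taking $\phi=(z_jz_k)_{j<k}$ and normalizing the weights gives
\begin{equation}\label{eq:weights}
 \sum_{\tau\le t}p_\tau a_\tau a_\tau\tp=I_r,\qquad p_\tau\ge1/(3t).
\end{equation}

\emph{Step 2: most points of $\mathcal Z$ are representable.} Let $\mathcal R$ be the set of $z\in\mathcal Z$ such that $zz\tp$ is a combination of $a_1a_1\tp,\dots,a_ta_t\tp$ with coefficients in $\{0,\pm1\}$. We use the standard argument with dissociated sets. Given any $t+1$ sign vectors, choose a maximal subfamily whose matrices $zz\tp$ have distinct subset sums. Its size $k$ satisfies $2^k\le(2k+1)^{r^2}$, so $k\le r^3$. By maximality, each of the other matrices is a $\{0,\pm1\}$-combination of those in the subfamily. Applying this to $t+1$ independent samples from $\mathbb P_0$, which are exchangeable, gives $\E\,\mathbb P_0(\mathcal Z\setminus\mathcal R)\le r^3/t$. Since $2^L<2r^2$, with probability $1-o(1)$ we have
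\begin{equation}\label{eq:dense}
 \mathbb P_0(\mathcal Z\setminus\mathcal R)\le r^{-21}<2^{-10L}/4.
\end{equation}
From now on assume \eqref{eq:weights} and \eqref{eq:dense}.

\emph{Step 3: short integer representations.} The \emph{cost} of a matrix is the least number of terms needed to write it as a sum of matrices $\pm zz\tp$ with $z\in\mathcal R$. We show that $zz\tp$ has cost $O(r^6)$ for every $z\in\{-1,1\}^r$.

Regard each tail coordinate as a word of its own. A \emph{move} either flips a tail coordinate or increases the value of one word of a block by $2$ modulo $2^{L+1}$. A move is specified by the position and the initial content of the word, and it adds a fixed vector $u$. Any sign vector can be turned into any other by at most $r2^L$ moves, using only words on which the two differ.

Consider two moves $u,u'$ on different words. They involve at most two factors of the product $\mathcal Z$. Prescribe $z$ on these factors so that both moves apply and $\sigma\equiv-1$ on each block involved. This is possible because each block has a word not touched by the moves. Choose the other factors of $z$ uniformly. The four points $z$, $z+u$, $z+u'$ and $z+u+u'$ lie in $\mathcal Z$, since $\sigma\equiv-1$, $1$ or $3$ on the blocks involved. Each factor has at most $2^{5L}$ elements, so by \eqref{eq:dense} each of the four points misses $\mathcal R$ with probability less than $1/4$. For some $z$ all four therefore lie in $\mathcal R$. The alternating sum of their outer products is $uu'^{\top}+u'u\tp$, which thus has cost at most $4$.

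In particular, each move $u$ applies at some point $z^0$ with $z^0,z^0+u\in\mathcal R$. Write $\partial_u(z):=(z+u)(z+u)\tp-zz\tp$. If the same move applies at a sign vector $z$, then
\[
 \partial_u(z)=\partial_u(z^0)+u(z-z^0)\tp+(z-z^0)u\tp,
\]
and $z-z^0$ is a sum of at most $r2^L$ moves on other words. So $\partial_u(z)$ has cost at most $2+4r2^L=O(r^3)$. Walking from a point of $\mathcal R$ now shows that every $zz\tp$ has cost $O(r^6)$. For $j\ne k$, the matrix $4(e_je_k\tp+e_ke_j\tp)$ is an alternating sum of four such outer products, so it also has cost $O(r^6)$.

\emph{Step 4: integer weights.} Put $m'_\tau:=4\lfloor np_\tau/4\rfloor$ for $\tau\le t$, and $m'_\tau:=4$ for $\tau>t$. Subtract $\sum_\tau m'_\tau a_\tau a_\tau\tp$ from the right side of \eqref{eq:target}. By \eqref{eq:weights}, the difference is symmetric with constant diagonal, and its entries are multiples of four of size $O(t)$. It is therefore an integer combination, with coefficients $O(t)$, of $4a_1a_1\tp$ and the matrices $4(e_je_k\tp+e_ke_j\tp)$, $j<k$. By Step 3 its cost is $O(tr^8)$. By the definition of $\mathcal R$, it equals $\sum_{\tau\le t}m''_\tau a_\tau a_\tau\tp$ with integers $m''_\tau=O(r^{33})$. For $n\ge r^{59}$ and $\tau\le t$ we have $m'_\tau\ge r^{34}/3-4$. Adding the corrections $m''_\tau$ thus keeps all weights positive, and (ii) follows.
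\end{proof}

\subsection{Proof of Proposition \ref{prop:rigid}}
\begin{proof}
Put $\eta:=c_1/\log r$ and $\nu:=\lfloor c_1r/\log r\rfloor$. We choose the absolute constant $c_1$ small, in particular so that $\nu\le G/2$, and then choose $c_2$ small in terms of $c_1$. Call the indices $\tau\in\{1,\dots,2t\}$ \emph{types}.

A \emph{section} is a set $J$ of coordinates consisting of the first word and one other word from every block. There are $4^G$ sections, and $|J|=2LG\ge r/3$. Any set of coordinates lying in distinct blocks is contained in a section. For each section, the matrix $V_J:=(a_{\tau j})_{\tau\le2t,\,j\in J}$ has independent entries, each taking either sign with probability at least $1/4$. We show that each of the following three statements holds with probability $1-o(1)$.

\medskip\noindent
\emph{Claim 1. Let $k\ge1$, let $\tau_1,\dots,\tau_k$ be distinct types, and let $j_1,\dots,j_k$ lie in distinct blocks. If $P_{\alpha\beta}\in\{0,a_{\tau_\alpha j_\beta}\}$ and $P_{\alpha\alpha}\ne0$ for all $\alpha,\beta\le k$, then $\rank P>\eta k$.}

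A counterexample also has rank at most $\eta k$ over $\mathbb F_3$. Take the principal submatrix given by (F4). For fixed $k'$ and $w$, listing the nonzero entries of its two bases shows that there are at most $(2r^2+1)^{4\eta w}$ such matrices. There are at most $(2tr)^{4\eta w}$ choices of the corresponding types and coordinates. For each choice, the $w$ prescribed signs occur with probability at most $(3/4)^w$. Since $1\le k'\le4\eta w\le w$, the failure probability is at most
\[
 \sum_{w\ge1/(4\eta)}w\,r^{C\eta w}(3/4)^w\le\sum_{w\ge1/(4\eta)}w\,(0.9)^w=o(1),
\]
provided that $c_1$ is small.

\medskip\noindent
\emph{Claim 2. Let $J$ be a section, and let the rows of $A$ be rows of $V_J$, with repetitions allowed. Let $D$ have entries in $\{0,\pm2\}$, at most $N$ of them nonzero. If $(A+D)\tp(A+D)=A\tp A$, then $\rank D\le\eta\nu$.}

Discarding the rows on which $D$ vanishes, we may assume that there are at most $N$ rows. Write $A=\Pi V_J$, where each row of $\Pi$ is a coordinate vector. The number of triples $(J,\Pi,D)$ is at most
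\[
 4^G(2t+1)^N(2Nr+1)^N\le\exp(CN\log r).
\]
Fix a triple with $\rank D>\eta\nu$, and put $\overline D:=\Pi\tp D$. The Gram identity becomes
\begin{equation}\label{eq:affine}
 \overline D\tp V_J+V_J\tp\overline D=-D\tp D,
\end{equation}
which is an affine condition on $V_J$. If it has a solution, then $\overline Dx=0$ implies $\|Dx\|^2=0$. Hence $k:=\rank\overline D\ge\rank D>\eta\nu$.

Use an orthonormal basis of $\R^J$ whose first $k$ vectors span the range of $\overline D\tp$. As $V$ varies, $\overline D\tp V$ runs through all matrices supported on the first $k$ rows. The map $V\mapsto\overline D\tp V+V\tp\overline D$ therefore has rank $k|J|-\binom k2\ge k|J|/2\ge\eta\nu r/6$. By (F5), \eqref{eq:affine} has probability at most $(3/4)^{\eta\nu r/6}$. Now $\eta\nu r\ge c_1^2r^2/(2\log^2r)$, while $N\log r\le c_2r^2/\log^2r$. A union bound proves the claim when $c_2$ is small.

\medskip\noindent
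\emph{Claim 3. Let $I$ be a set of types with $2\le|I|\le\nu$, and let $x_\tau\ne0$ for all $\tau\in I$. Then $\sum_{\tau\in I}x_\tau a_\tau$ is a sign vector on fewer than $G/2$ blocks.}

Suppose that it is a sign vector on at least $G/2$ blocks. Let $Q$ be the union of their first words, so that $|Q|\ge r/12$. Write $y_j:=(a_{\tau j})_{\tau\in I}$. Choose $Q_0\subseteq Q$ with $|Q_0|\le\nu$ such that the $y_j$, $j\in Q_0$, span all the $y_j$, $j\in Q$. Put $\epsilon_j:=\langle x,y_j\rangle\in\{-1,1\}$ for $j\in Q_0$. There are at most $(2t)^\nu2^G(2r+1)^\nu$ possibilities for $(I,Q,Q_0,\epsilon)$.

Fix one possibility and condition on the $y_j$, $j\in Q_0$. Using only these vectors, select $x'\in\R^I$ with no zero entry and with $\langle x',y_j\rangle=\epsilon_j$ on $Q_0$. If there is no such $x'$, this possibility does not occur. If it does occur, the spanning property gives $\langle x',y_j\rangle=\langle x,y_j\rangle=\pm1$ for all $j\in Q$.

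For $j\in Q\setminus Q_0$, the events $\langle x',y_j\rangle=\pm1$ are conditionally independent. Each has probability at most $15/16$, because varying two entries of $y_j$ produces at least three different values of $\langle x',y_j\rangle$. For small $c_1$, the failure probability is therefore at most
\[
 (2t)^\nu2^G(2r+1)^\nu(15/16)^{r/12-\nu}=o(1).
\]

\medskip
Assume now that the three claims hold, and let $S$ and $B$ be as in the proposition. Assign to each row of $S$ a type $\tau$ for which it equals $a_\tau\tp$, and put $D:=B-S$. Form a bipartite graph on types and blocks, joining a type to a block if some row of that type is changed on that block.

Suppose that this graph has a matching of size $\nu$. Then $D$ has nonzero entries $D_{i_\alpha j_\alpha}$, $\alpha\le\nu$, in rows of distinct types and columns of distinct blocks. Every nonzero entry of $-D/2$ equals the corresponding entry of $S$. By Claim 1, the matrix $(D_{i_\alpha j_\beta})_{\alpha,\beta}$ has rank greater than $\eta\nu$. This contradicts Claim 2, applied on a section containing $j_1,\dots,j_\nu$.

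By K\H{o}nig's theorem, the edges are covered by a set $I$ of fewer than $\nu$ types together with fewer than $\nu$ blocks. Restrict $S$ and $B$ to the other blocks, of which there are at least $G/2$. The rows with type outside $I$ are unchanged there. The rows with type in $I$ consequently have the same Gram matrix in $S$ and in $B$, and hence the same span. So each such row of $B$ is, on these blocks, a linear combination of the $a_\tau$ with $\tau\in I$. By Claim 3 the combination has exactly one nonzero coefficient, which must be $\pm1$. Since $\mathcal Z_0=-\mathcal Z_0$, every row of $B$ lies in $\mathcal Z_0$ on each of these blocks.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
First let $v=0$, and assume only that $n\ge r^{59}$ and $4\mid n$. Proposition \ref{prop:gram} with $F=0$ shows that $\mathcal M(n,r)\ne\emptyset$. Fix $a_1,\dots,a_{2t}$ satisfying Propositions \ref{prop:exist} and \ref{prop:rigid}. Let $S$ contain $m_\tau$ copies of the row $a_\tau\tp$ for each $\tau$. Its Gram matrix is \eqref{eq:target}, whose diagonal shows that $S$ has $n$ rows.

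Suppose that some $B\in\mathcal M(n,r)$ differs from $S$ in at most $N$ entries. The first $5LG$ columns of both matrices have Gram matrix $nI$. By Proposition \ref{prop:rigid}, there is a block on which all rows of $B$ lie in $\mathcal Z_0$. Let $z_i$ and $z'_i$ be the restrictions to this block of row $i$ of $S$ and of $B$. By \eqref{eq:target} and the linearity of $\sigma$,
\[
 \sum_iS_{ir}\,\sigma(z_i)=4\cdot2^{L-2}=2^L,\qquad\sum_iB_{ir}\,\sigma(z'_i)=0.
\]
These sums differ in at most $N$ terms, and each term is congruent to $\pm1$ or $\pm3$ modulo $2^{L+1}$. Thus $2^L$ is congruent modulo $2^{L+1}$ to an integer of absolute value at most $6N<r^2\le2^L$. This is impossible, so
\begin{equation}\label{eq:far}
 \dist(S,\mathcal M(n,r))\ge2\sqrt N.
\end{equation}

We now move $S$ onto the manifold. By Proposition \ref{prop:exist}(i), there is $d\in\R^n$ with $d\ge0$, $\|d\|_1=8$ and $S\tp d=4\omega$. Write $S=[A,b]$, where $b$ is the last column. Since $S\tp b=ne_r+4\omega$ and $\omega_r=0$, we have $A\tp(b-d)=0$ and $b\tp d=0$. Put
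\[
 y:=\sqrt{\frac{n}{n+\|d\|^2}}\,(b-d),\qquad Y:=[A,y].
\]
Then $Y\tp Y=nI$. As $|y_i|\le1+d_i$, we have $H(Y)\le8$. Also $\|Y-S\|_F\le2\|d\|\le16$. With \eqref{eq:far} this gives
\[
 \kappa_0(n,r)\ge\frac{2\sqrt N-16}{8}\ge\frac{c\,r}{\log^{3/2}r}.
\]

For $v=e$, carry out this construction with $r+1$ columns, which is possible because $r^{60}\ge(r+1)^{59}$ for large $r$. The first column of $Y$ is a sign vector. Negating rows preserves $H$ and $\mathcal M(n,r+1)$, so we may assume that $Y=[e,Y']$, with the same bounds on its penalty and its distance from $\mathcal M(n,r+1)$. The same normalization of an element of $\mathcal M(n,r+1)$ shows that $\mathcal F_e\ne\emptyset$. Now $Y'\in\sqrt n\,\mathcal B_e(n,r)$ and $H(Y')\le8$. Each $B'\in\mathcal F_e$ gives $[e,B']\in\mathcal M(n,r+1)$, so $\dist(Y',\mathcal F_e)\ge\dist(Y,\mathcal M(n,r+1))$. The bound for $\kappa_e(n,r)$ follows. The last assertion of the theorem is Lemma \ref{lem:thr}(ii).
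\end{proof}

\begin{thebibliography}{99}
\bibitem{XQP} L. Xiao, Y. Qian, S. Pan, A relaxation method for binary orthogonal optimization problems with its applications, arXiv:2308.10506.
\bibitem{JMWC} B. Jiang, X. Meng, Z. Wen, X. Chen, An exact penalty approach for optimization with nonnegative orthogonality constraints, Math. Program. 198 (2023).
\bibitem{QPX} Y. Qian, S. Pan, L. Xiao, Error bound and exact penalty method for optimization problems with nonnegative orthogonal constraint, IMA J. Numer. Anal. 44 (2024).
\bibitem{CHZ} X. Chen, Y. He, Z. Zhang, Tight error bounds for the sign-constrained Stiefel manifold, SIAM J. Optim. 35 (2025).
\bibitem{YG} G. Yuan, B. Ghanem, Binary optimization via mathematical programming with equilibrium constraints, arXiv:1608.04425.
\bibitem{LZ} S. Li, S. Zhou, Computing binary integer programming via a new exact penalty function, arXiv:2510.23209.
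\bibitem{OZ} R. O'Donnell, Y. Zhao, On closeness to $k$-wise uniformity, arXiv:1806.03569.
\bibitem{DL} W. de Launey, D. A. Levin, A Fourier-analytic approach to counting partial Hadamard matrices, arXiv:1003.4003.
\bibitem{Davis} D. Davis, Counting partial Hadamard matrices in the cubic regime, arXiv:2603.30013.
\bibitem{KLP} G. Kuperberg, S. Lovett, R. Peled, Probabilistic existence of regular combinatorial structures, Geom. Funct. Anal. 27 (2017).
\bibitem{Krivine} J.-L. Krivine, Constantes de Grothendieck et fonctions de type positif sur les sph\`eres, Adv. Math. 31 (1979).
\bibitem{AC} N. Ailon, B. Chazelle, The fast Johnson--Lindenstrauss transform and approximate nearest neighbors, SIAM J. Comput. 39 (2009).
\bibitem{AH} P. Austrin, J. H{\aa}stad, Randomly supported independence and resistance, SIAM J. Comput. 40 (2011).
\bibitem{GRW} A. Golovnev, O. Regev, O. Weinstein, The minrank of random graphs, IEEE Trans. Inform. Theory 64 (2018). Numbering follows arXiv:1607.04842.
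\bibitem{Odl} A. M. Odlyzko, On subspaces spanned by random selections of $\pm1$ vectors, J. Combin. Theory Ser. A 47 (1988).
\bibitem{HDP} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{Ver} R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in: Compressed Sensing, Cambridge University Press, 2012.
\bibitem{Tropp} J. A. Tropp, Improved analysis of the subsampled randomized Hadamard transform, Adv. Adapt. Data Anal. 3 (2011); arXiv:1011.1595.
\end{thebibliography}
\end{document}
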